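\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\A}{\bs{A}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\q}{\bs{q}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Topology Determines the Cost of Efficient Sparse Recovery in Sensor Networks with Unknown Missing Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse vector in $\mathbb R^N$ from Gaussian measurements sent over a tree of erasure links, when the fusion center is not told which measurements were lost. With unlimited computation, $O(s\ln(eN/s))$ sensors suffice in every topology that delivers a constant fraction of the data. For efficient recovery, we show that the topology is decisive. We define one explicit quantity, the synchronization index, that locates the computational threshold of every such network up to logarithmic factors. When the index is large, a polynomial-time algorithm recovers the signal stably. When it is small, no low-degree polynomial estimator does appreciably better than the zero estimate. If all links are unreliable, the criterion becomes a design rule: some node must have about $\min\{s^2,N\}$ children, and one such node suffices if it orders them by subtree size. A balanced $h$-hop network therefore has its threshold at about $\min\{s^2,N\}^h$ sensors. In a binary tree that loses only one percent of the data, low-degree estimators fail even when the number of sensors is exponential in a power of $s$.
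\end{abstract}

\section{Introduction}
Random projections protect a sensor network against missing data, because any sufficiently large subset of them determines a sparse signal. Joseph and Varshney \cite{JV} quantified this for star, two-hop tree and serial-star networks of Bernoulli erasure links. They asked how many sensors are needed and how they should be arranged. Their analysis requires the fusion center to know which sensors were heard, and they left open the design and analysis of algorithms without that knowledge. We take up this problem for arbitrary trees.

\begin{defn}[Tree network]
A network is a rooted tree whose root is the fusion center. Every other node is a sensor or a relay, and every leaf is a sensor. The link from a node $v$ to its parent works with probability $p_v$, independently of the other links. Each node concatenates the lists received from its children in a fixed order, appends its own measurement if it is a sensor, and forwards the result. A failed link delivers the empty list.
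\end{defn}

Number the $m$ sensors in the order in which their measurements arrive when all links work. Let $\cT=\{\tau_1<\dots<\tau_k\}$ be the random set of sensors whose measurements do arrive. The fusion center observes
\begin{equation}\label{eq:model}
\y=\A_{\cT}\x+\sigma\bs w\in\mathbb R^k .
\end{equation}
Here $\x\in\mathbb R^N$ is $s$-sparse, and $\A_\cT$ consists of the rows of $\A\in\mathbb R^{m\times N}$ indexed by $\cT$, in increasing order. The entries of $\A$ and $\bs w$ are independent standard Gaussians, independent of the links. The fusion center knows $\A$, $s$ and the network, but not $\cT$. Throughout, each sensor is heard with probability at least a constant $p_0>0$.

Our question is the following: \emph{For which networks can $\x$ be recovered efficiently from \eqref{eq:model}?} For negative answers we use a standard restricted model of computation \cite{SW}.

\begin{defn}[Degree-$D$ estimator]
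An estimator $\bs f(\A,\y)\in\mathbb R^N$ has degree $D$ if, for every $\y$, its coordinates are polynomials of degree at most $D$ in the entries of $\A$. The coefficients may be arbitrary measurable functions of $\y$.
\end{defn}

\subsection{Related literature}
Oversampling against erasures at known positions is studied in \cite{Ch,JV}. Haghighatshoar and Caire \cite{HC} introduced recovery from an ordered subsample with unknown indices. They proved a restricted isometry property for a small fraction of deletions and proposed an alternating minimization algorithm. For measurements that are permuted instead, uniqueness is studied in \cite{UHV}, algorithms in \cite{HSS}, noise thresholds in \cite{GWX}, and low-degree hardness of detection in \cite{Li}. A computational gap between $s$ and $s^2$ samples appears in mixed sparse regression \cite{AV}. We know of no earlier work that relates the computational cost of \eqref{eq:model} to the dependence among the erasures.

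We borrow several ideas. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} detect a hidden path by weighting each site by the probability that the path visits it, and they derive lower bounds from the intersections of two independent paths. A related estimation problem is studied in \cite{KL}. Benjamini, Pemantle and Peres \cite{BPP} used processes on trees to construct paths that rarely intersect. We also use the cumulant bound of Schramm and Wein \cite{SW}, Gaussian cloning \cite{BBH}, and iterative hard thresholding \cite{BD}.

\subsection{Our contributions}
\begin{itemize}
\item \emph{Unlimited computation:} Stable recovery needs only $O(s\ln(eN/s))$ sensors, for any constant fraction of missing data and any erasure pattern (Theorem~\ref{thm:info}).
\item \emph{General tree topology:} Our main result is that a single index $\Gamma$ governs efficient recovery in every network. A polynomial-time algorithm succeeds when $\Gamma$ exceeds a polylogarithmic quantity (Theorem~\ref{thm:alg}). Low-degree estimators fail when $1/\Gamma$ does (Theorem~\ref{thm:low}).
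\item \emph{Unreliable links:} When no link is close to perfect, the threshold is set by the largest number of children of a node (Theorem~\ref{thm:hub}). At the same loss rate, the number of sensors at the threshold ranges from $\min\{s^2,N\}$ to at least a stretched exponential.
\end{itemize}

\textbf{Notation:} We assume $N\ge3$ and write $\lambda=\ln(mN)$ and $\Delta_*=\min\{s^2,N\}$. An interval is a set of consecutive elements of $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean, also for tensors. The map $H_s$ keeps the $s$ entries of largest magnitude. The positive constants $c,C$ may change from line to line and depend only on $p_0$.

\section{Recovery with Unlimited Computation}
We first show that unknown indices cost only a constant factor statistically.

\begin{theorem}\label{thm:info}
For $\delta\in(0,1/2]$ there are $c_\delta,C_\delta>0$ with the following property. If $m\ge C_\delta s\ln(eN/s)$, then with probability at least $1-e^{-m}$, for all $s$-sparse $\vu,\vu'$ and all $\cS,\cS'\subseteq[m]$ of equal size:
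\begin{enumerate}
\item[(i)] If the $j$th smallest elements of $\cS$ and $\cS'$ differ for at least $\delta m$ values of $j$, then $\|\A_\cS\vu-\A_{\cS'}\vu'\|\ge c_\delta\sqrt m\,(\|\vu\|+\|\vu'\|)$.
\item[(ii)] If $|\cS|\ge2\delta m$, then $\|\A_\cS\vu-\A_{\cS'}\vu'\|\ge c_\delta\sqrt m\,\|\vu-\vu'\|$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

If $k\ge2\delta m$, minimizing $\|\y-\A_\cS\vu\|$ over $\cS$ and $s$-sparse $\vu$ therefore gives an error of at most $2\sigma\|\bs w\|/(c_\delta\sqrt m)$. The topology matters only through $k$.

\section{General Tree Topology}
Suppose we know where the measurement of sensor $i$ sits in $\y$. The probability that the measurement of sensor $i'\ge i$ sits $d$ places later is
\[
P_i(i',d)=\bbP\{i'\in\cT,\ |\cT\cap(i,i']|=d \mid i\in\cT\}.
\]
These numbers are computable in polynomial time. Indeed, given $i,i'\in\cT$, the count is a constant plus independent subtree counts, whose generating polynomials are found recursively from the leaves.

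\begin{defn}[Synchronization index]
The collision number of an interval $\cI$ is
\begin{equation}\label{eq:Lambda}
\Lambda(\cI)=\max_{i\in\cI}\ \sum_{i'\in\cI,\,i'\ge i}\ \sum_{d\ge0}P_i(i',d)^2 .
\end{equation}
Let $n(t)$ be the least number of intervals with collision number at most $t$ that cover $\cT$. The synchronization index is
\[
\Gamma=\min_{t\in\{1,2,4,\dots\}} n(t)\,\varphi(t),\qquad \varphi(t)=\max\Big\{\frac ts,\frac{t^2}N\Big\}.
\]
\end{defn}

The index is random, as it must be, since one failed link near the root can remove the useful part of a network. Our main results are as follows.

\begin{theorem}\label{thm:alg}
There are $C_0,\sigma_0>0$, depending only on $p_0$, such that the following holds for every network, every $s$-sparse $\x\ne\bs0$, every $0\le\sigma\le\sigma_0\|\x\|$ and every integer $J\ge1$. The randomized algorithm of Section~\ref{sec:alg} uses $\mathrm{poly}(m,N,J)$ arithmetic operations, and its output satisfies
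\[
\bbP\Big\{\Gamma\ge C_0\lambda^7,\ \ k\ge p_0m/2,\ \ \|\hat\x-\x\|>C\big(\sigma+2^{-J}\|\x\|\big)\Big\}\le\frac1N .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

For the converse we draw $\x$ from the following prior. Fix $s$ disjoint groups of $B=\lfloor N/s\rfloor$ coordinates. Independently in each group, set one uniformly chosen coordinate to $\pm s^{-1/2}$ with a uniform sign. All other coordinates are zero. Thus $\|\x\|=1$, and the zero estimate has squared error $1$.

\begin{theorem}\label{thm:low}
For every network, $\sigma>0$, $\xi>0$ and $D\ge1$, every degree-$D$ estimator satisfies, under this prior,
\[
\E\|\bs f-\x\|^2\ge\bbP\{\Gamma\le\xi\}-\frac1N-CD^5(1+\sigma^{-2})\lambda^{3/2}\sqrt\xi .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\subsection{Nature of the bound}
The form of $\Gamma$ has a simple informal explanation. An interval with collision number $t$ can be located in $\y$ once we have an estimate whose squared correlation with $\x$ is about $1/t$. It is then worth about $t$ labeled measurements. The $n(t)t$ measurements gained in this way either suffice for sparse recovery, if $n(t)t\gg s$, or give squared correlation $n(t)t/N$. The latter is an improvement if $n(t)t^2\gg N$. A large index means that this process stalls at no scale. Theorem~\ref{thm:low} shows that one bad scale stops all low-degree estimators.

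\subsection{The recovery algorithm}\label{sec:alg}
Let $a=C_1\lambda^3$, where $C_1$ is a large constant. Let $t_1$ be the least power of two that is at least $a\sqrt{\Delta_*}$. Put $t_l=2^{1-l}t_1$ and $M_l=4^{l-1}$, and let $L$ be the first $l$ with $M_lt_l\ge as$. If $k=0$ or $M_L>m$, output $\bs0$. Otherwise proceed as follows.
\begin{enumerate}
\item \emph{Cloning.} Draw independent standard Gaussian matrices $\bs G_1,\dots,\bs G_L$, with average $\bar{\bs G}$. Set $\A^{(l)}=L^{-1/2}\A+\bs G_l-\bar{\bs G}$.
\item \emph{Templates.} For each interval $[i,i']$ and each $j\le k$, form the template $\q=\bs b/\|\bs b\|\in\mathbb R^m$, where
\begin{equation}\label{eq:template}
b_r=\bs 1\{i\le r\le i'\}\sum_{d=0}^{k-j}P_i(r,d)\,y_{j+d}.
\end{equation}
Run Steps 3 and 4 once for each template $\q$, starting from $\vv_1=(\A^{(1)})\tr\q$.
\item \emph{Synchronization.} For $l=2,\dots,L$, choose $M_l$ templates with disjoint intervals that maximize $\sum\ip{\q}{\A^{(l)}\vv_{l-1}}$. Let $\bar\q_l$ be their sum divided by $\sqrt{M_l}$, and set $\vv_l=(\A^{(l)})\tr\bar\q_l$.
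\item \emph{Refinement.} Let $\vu$ be $H_s(\vv_L)$ rescaled to have norm $\|\y\|/\sqrt k$. Repeat $J$ times: choose $\cS$ of size $k$ minimizing $\|\y-\A_\cS\vu\|$, and replace $\vu$ by $H_s(\vu+k^{-1}\A_\cS\tr(\y-\A_\cS\vu))$.
\item \emph{Output.} Among the final vectors $\vu$, return one with the least residual $\min_\cS\|\y-\A_\cS\vu\|$.
\end{enumerate}
There are at most $m^3$ templates. The optimizations over disjoint intervals and over $\cS$ are standard dynamic programs.

\subsection{Special cases}
\begin{itemize}
\item \emph{No erasures:} Here $\Lambda(\cI)=|\cI|$ and $n(t)=\lceil m/t\rceil$, so $\Gamma=m/s$. This is the usual compressed sensing threshold, up to logarithms.
\item \emph{Whole packets:} Consider $R$ relays with $K$ perfectly connected sensors each, where each relay link works with a fixed probability $q\in(0,1)$. Two independent binomial variables with $r$ trials coincide with probability of order $r^{-1/2}$, so $r$ consecutive packets have $\Lambda\asymp K\sqrt r$. If at least $qR/2$ packets arrive, then $n(t)\asymp m/t$ for $t\le K$, and $n(t)\asymp1+RK^2/t^2$ for $t\ge K$. The threshold is $m\approx\max\{s,\Delta_*/K\}$, where $\approx$ ignores logarithmic factors.
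\end{itemize}

\section{Networks with Unreliable Links}
When every link can fail, the criterion can be read from the shape of the tree. The size of a subtree is its number of sensors.

\begin{theorem}\label{thm:hub}
\begin{enumerate}
\item[(i)] Suppose that $p_v\le1-\eta$ for every link, where $\eta>0$, and that every node, including the root, has at most $\Delta$ children. Then $\Lambda([m])\le C\eta^{-3}\lambda^4\sqrt\Delta$. In the setting of Theorem~\ref{thm:low},
\begin{equation}\label{eq:hub}
\E\|\bs f-\x\|^2\ge1-CD^5(1+\sigma^{-2})\,\eta^{-2}\lambda^4\,(\Delta/\Delta_*)^{1/4}.
\end{equation}
\item[(ii)] In any network, suppose that a node $v$ has at least $C\lambda^{15}\Delta_*$ children, ordered monotonically by subtree size. The probability that $v$ is connected to the root by working links and $\Gamma<C_0\lambda^7$ is at most $(mN)^{-2}$. Here $v$ may be the root.
\end{enumerate}
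\end{theorem}
\begin{proof}See Appendix~\ref{app:hub}.\end{proof}

\subsection{Special cases}
Fix a small $\sigma>0$. In the first three cases, the link probabilities are fixed in $(0,1)$, the degree $D$ is polylogarithmic, and the root has at least $C\lambda$ identical branches. The last condition gives $k\ge p_0m/2$ with high probability.
\begin{itemize}
\item \emph{Star:} The threshold is $m\approx\Delta_*$.
\item \emph{Serial-star with $R$ branches of fixed length:} The threshold is $R\approx\Delta_*$.
\item \emph{Tree with $R$ relays and $K$ sensors per relay:} The threshold is $\max\{R,K\}\approx\Delta_*$. For $R=K$ this means $m\approx\Delta_*^2$. More generally, a regular tree of fixed depth $h$ has its threshold at $m\approx\Delta_*^h$.
\item \emph{Binary tree:} Put $m=2^h$ sensors at the leaves and let each link fail with probability $1/(100h)$. Each sensor is heard with probability at least $0.99$. Since $\eta^{-1}\le C\lambda$, the right side of \eqref{eq:hub} tends to $1$ as $\Delta_*\to\infty$, provided that
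\[
D\le\Delta_*^{1/50}\quad\text{and}\quad mN\le\exp\big(\Delta_*^{1/50}\big).
\]
In contrast, $k\ge m/2$ with probability at least $0.98$, and exhaustive search then needs only $O(s\ln(eN/s))$ sensors.
\end{itemize}

\subsection{Comparison with existing work}
With known indices, the bounds of \cite{JV} depend on the network only through the distribution of $|\cT|$. With unknown indices, networks that deliver nearly the same amount of data can have very different thresholds. The binary tree also bears on the problem posed in \cite{HC}, where the deleted set is arbitrary. For $s\ge N^{c}$, no low-degree estimator handles a small constant fraction of deletions with polynomially many Gaussian measurements, even if the deletions are independent of the data.

\section{Conclusion}
We located the threshold for efficient sparse recovery with unknown missing indices in every tree network with constant delivery probability, up to logarithmic factors. For unreliable links, the answer to the arrangement question of \cite{JV} is that the network needs a node with about $\min\{s^2,N\}$ children. Our lower bounds are unconditional for low-degree estimators, but they are only evidence of hardness for general algorithms. We did not optimize the powers of $\lambda$, and the proofs use Gaussian matrices and noise. Extensions to subGaussian matrices, and hardness by reduction from a standard assumption, remain open.

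\appendices
\section{Proof of Theorem~\ref{thm:info}}\label{app:info}
If $2\le d\le n/2$ and $\epsilon\le1/(2e)$, the smallest singular value of an $n\times d$ standard Gaussian matrix is below $\epsilon\sqrt n$ with probability at most $(2e\epsilon)^{n/2}$ \cite[Prop.~A.3]{HMT}.

Take $n=\lceil\delta m/3\rceil$. For disjoint $n$-subsets $\cJ,\cJ'$ of $[m]$, the matrix $[\A_\cJ,\,-\A_{\cJ'}]$ is standard Gaussian. There are at most $4^m$ such pairs, and at most $(eN/s)^{2s}\le e^{2m}$ sets of $2s$ columns. Choose $\epsilon$ small in terms of $\delta$. With probability at least $1-e^{-m}$,
\begin{equation}\label{eq:disjoint}
\|\A_\cJ\vu-\A_{\cJ'}\vu'\|\ge c_\delta\sqrt m\,(\|\vu\|+\|\vu'\|)
\end{equation}
for all such pairs and all $\vu,\vu'$ with at most $2s$ nonzero entries in total.

For (i), consider the pairs formed by the $j$th elements of $\cS$ and $\cS'$, where these differ. Each pair shares an index with at most two others, so $n$ of them are pairwise disjoint. Apply \eqref{eq:disjoint} to these. For (ii), either (i) applies or the sets agree in at least $\delta m$ positions. In the second case, let $\cJ$ consist of $n$ of these common elements and apply \eqref{eq:disjoint} to $(\vu-\vu',\bs0)$. \hfill\qed

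\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\subsection{Toolbox}
\begin{lemma}\label{lem:chain}
The sequence $\tau_1,\tau_2,\dots$, ended by a terminal state, is a Markov chain with $d$-step transition probabilities $P_i(\cdot,d)$. Also, $\bbP\{i'\in\cT\mid i\in\cT\}\ge p_0$.

Let $\Lambda(\cI)\le t$ for an integer $t$. Start two independent copies of the chain at $i\in\cI$, and let $X$ count the times $d\ge0$ at which they are at the same point of $\cI$. Then $\E X$ is the double sum in \eqref{eq:Lambda}, and $\bbP\{X\ge2tj\}\le2^{-j}$ for all integers $j\ge0$.
\end{lemma}
\begin{proof}
Given $i\in\cT$, the path from $i$ to the root works. The sets $\cT\cap[1,i)$ and $\cT\cap(i,m]$ then depend on disjoint sets of the remaining links. This gives the Markov property. Forcing links to work cannot decrease the probability that $i'$ is heard.

The formula for $\E X$ is immediate. From any collision, the number of collisions from then on is at least $2t$ with probability at most $1/2$, by Markov's inequality. Iterating with the strong Markov property gives the tail bound. This is Khas'minskii's classical argument.
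\end{proof}

The function $\Lambda$ is monotone under inclusion and equals $1$ on singletons. It grows by at most $1$ when a point is added on the right. Hence $n(t)$ is attained by the \emph{greedy cover}, in which each interval starts at the first uncovered element of $\cT$ and extends as far as $\Lambda\le t$ allows. For $t\ge2$, each greedy interval that does not end at $m$ has $\Lambda\ge t/2$.

We also use two standard Gaussian facts. First, for a standard Gaussian vector $\bs g$ and $r\ge1$, the form $\bs g\tr\bs Q\bs g$ is within $Cr\|\bs Q\|_{\mathrm F}$ of its mean with probability at least $1-e^{-r}$. Second, the largest singular value of an $n\times d$ standard Gaussian matrix is at most $\sqrt n+\sqrt d+r$, and the smallest is at least $\sqrt n-\sqrt d-r$, with probability at least $1-2e^{-r^2/2}$ \cite[Ch.~9]{FR}.

\subsection{Proof of Theorem~\ref{thm:alg}}
The algorithm commutes with scaling of $\y$, so let $\|\x\|=1$ and $\sigma\le1$. Since $\Gamma\le n(1)/s\le m/s$, we may assume $m\ge C_0\lambda^7s$. Below, ``with high probability'' means with failure probability at most $(mN)^{-10}$. There are $O(mL)$ such events, and their failure probabilities sum to at most $1/N$. The constant $C_1$ is chosen after the constants of Step 3 below, and $C_0$ is chosen last.

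The schedule satisfies $L\le C\lambda$, $M_lt_l\le2as$, and $a^2\Delta_*\le M_lt_l^2\le4a^2\Delta_*$. Since $\Delta_*\ge s$, it follows that
\begin{equation}\label{eq:schedule}
t_l\ge a/2,\qquad n(t_l)\ge\Gamma/\varphi(t_l)\ge\Gamma M_l/(4a^2).
\end{equation}
A covariance computation shows that the $\A^{(l)}$ are independent standard Gaussian matrices, with $\A=L^{-1/2}\sum_l\A^{(l)}$. Put $\z^{(l)}=\A^{(l)}\x$.

\emph{Step 1: Good templates exist.} We show that, with high probability, if $\Gamma\ge C_0\lambda^7$ then for each $l$ there are $M_l$ templates with disjoint intervals and
\begin{equation}\label{eq:good}
\ip{\q}{\z^{(l)}}\ge c_1\sqrt{t_l}/\lambda ,
\end{equation}
where $c_1$ is an absolute constant.

Write $t=t_l$. Consider a greedy interval $\cI$ with right end $i'<m$, and let $i$ attain the maximum in \eqref{eq:Lambda}. Call $\cI$ \emph{good} if $i=\tau_j$ for some $j$ and
\[
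Y=\sum_{d\ge0:\ \tau_{j+d}\le i'}P_i(\tau_{j+d},d)\ge t/4 .
\]
Condition on $\cT$ up to the left end of $\cI$. By Lemma~\ref{lem:chain}, $i\in\cT$ with probability at least $p_0$. Given this, $Y$ is the conditional mean of $X$ given one of the two copies. So $\E Y\ge t/2$ and $\E Y^2\le\E X^2\le Ct^2$. By the Paley--Zygmund inequality, $\cI$ is good with conditional probability at least $c$.

Goodness is determined by $\cT\cap\cI$. If we count an interval that does not exist, or ends at $m$, as good, the successive indicators therefore dominate independent Bernoulli variables of mean $c$. With high probability, at least $M_l$ of the first $\lceil C\lambda M_l\rceil$ intervals are good. When $\Gamma\ge C_0\lambda^7$, \eqref{eq:schedule} shows that all of these exist and end before $m$.

Now condition on $\cT$. For a good interval, take the template indexed by $[i,i']$ and $j$. We have $\bs b=\bs P\y$ for a matrix with $\|\bs P\|_{\mathrm F}^2\le t$. The Gaussian quadratic form $\ip{\bs b}{\z^{(l)}}$ has mean $Y/\sqrt L$. With high probability,
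\[
\ip{\bs b}{\z^{(l)}}\ge\frac{t}{4\sqrt L}-C\lambda\sqrt t,\qquad\|\bs b\|^2\le C\lambda t .
\]
Since $t\ge C_1\lambda^3/2$ and $L\le C\lambda$, this proves \eqref{eq:good}.

\emph{Step 2: Synchronization.} Condition on $\cT$, $\bs w$ and all $\z^{(l)}$. This fixes the templates, while the restrictions of the $\A^{(l)}$ to $\x^\perp$ remain independent and standard Gaussian. Follow a run that starts from a template satisfying \eqref{eq:good} for $l=1$. We prove by induction that, with high probability,
\begin{equation}\label{eq:induct}
\vv_l=\alpha_l\x+\bs e_l+\bs g_l,\qquad\alpha_l\ge\frac{c_1\sqrt{M_lt_l}}{2\lambda},\qquad\|\bs e_l\|\le C\sqrt{M_l\lambda},
\end{equation}
where $\bs e_l,\bs g_l\perp\x$, $\|\bs g_l\|\le\sqrt N+C\sqrt\lambda$ and $\|\bs g_l\|_\infty\le C\sqrt\lambda$. The constants do not depend on $l$ or $C_1$. For $l=1$ this holds with $\bs e_1=\bs0$.

Suppose that it holds for $l-1$, and write $\vv_{l-1}/\|\vv_{l-1}\|=\rho\x+\sqrt{1-\rho^2}\,\bs e$ with a unit vector $\bs e\perp\x$. Since $\alpha_{l-1}\ge c\sqrt{C_1M_{l-1}\lambda}$, we have $\rho\ge c\min\{1,\alpha_{l-1}/\sqrt N\}$. Also, $L>1$ forces $\Delta_*=N$. Hence
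\begin{equation}\label{eq:rho}
\rho^2t_l\ge c\min\{a,a^2/\lambda^2\}=cC_1\lambda^3 .
\end{equation}
The vector $\bs g=\A^{(l)}\bs e$ is standard Gaussian given the earlier rounds. With high probability, $|\ip{\q}{\bs g}|\le C\sqrt\lambda$ for all templates. Comparing the score of the chosen templates with that of the templates from Step 1 gives
\[
\sum_{\text{chosen}}\ip{\q}{\z^{(l)}}\ge M_l\Big(\frac{c_1\sqrt{t_l}}\lambda-\frac{2C\sqrt\lambda}\rho\Big)\ge\frac{c_1M_l\sqrt{t_l}}{2\lambda},
\]
by \eqref{eq:rho}. This is the bound on $\alpha_l=\ip{\bar\q_l}{\z^{(l)}}$. The component $\bs e_l=\ip{\bar\q_l}{\bs g}\bs e$ has norm at most $C\sqrt{M_l\lambda}$. The unit vector $\bar\q_l$ depends on $\A^{(l)}$ only through $\z^{(l)}$ and $\bs g$. The remaining component $\bs g_l$ is therefore standard Gaussian on $\{\x,\bs e\}^\perp$. This completes the induction.

We use the elementary bound
\begin{equation}\label{eq:threshold}
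\|H_s(\vv)-\x\|\le2\|(\vv-\x)_{\mathcal U}\|,
\end{equation}
valid when $\mathcal U$ contains the supports of $\x$ and $H_s(\vv)$. Since $M_Lt_L\ge as$, we have $\alpha_L\ge c\sqrt{C_1s\lambda}$. Thus \eqref{eq:induct} gives $\|H_s(\vv_L)/\alpha_L-\x\|\le C/\sqrt{C_1}$. Moreover, $\|\y\|/\sqrt k$ concentrates at $\sqrt{1+\sigma^2}$. The refinement therefore starts within any prescribed constant distance of $\x$, once $C_1,C_0$ are large and $\sigma_0$ is small.

\emph{Step 3: Refinement.} Let $\delta\le p_0/4$ be a small constant and put $\zeta=C\delta\ln(e/\delta)$. Condition only on $\cT$, with $k\ge p_0m/2$. With high probability, the conclusions of Theorem~\ref{thm:info} hold and $\|\bs w\|\le2\sqrt m$. By the singular value bounds and a union bound, every $3s$-sparse unit vector $\vv$ also satisfies
\[
\|\A\vv\|^2\le4m,\qquad\big|k^{-1}\|\A_\cT\vv\|^2-1\big|\le\tfrac1{16},\qquad\max_{|\cJ|\le\delta m}\|\A_\cJ\vv\|^2\le\zeta m .
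\]

Let $\vu$ be the current iterate, put $\bs h=\x-\vu$, and suppose that $\epsilon=\|\bs h\|+\sigma\le c_\delta/4$. The chosen set $\cS$ has $\|\y-\A_\cS\vu\|\le\|\y-\A_\cT\vu\|\le2\epsilon\sqrt m$. Hence $\bs r=\A_\cT\x-\A_\cS\x$ has norm at most $4\epsilon\sqrt m$. By Theorem~\ref{thm:info}(i), $\cS$ and $\cT$ differ in fewer than $\delta m$ positions, and $\bs r$ is supported on those positions. The vector to be thresholded, minus $\x$, equals
\[
(k^{-1}\A_\cS\tr\A_\cS-\bs I)\bs h+k^{-1}\A_\cS\tr(\bs r+\sigma\bs w).
\]
Its restriction to any set of at most $3s$ coordinates containing the support of $\bs h$ has norm at most
\[
\Big(\frac1{16}+\frac{\zeta m}k\Big)\|\bs h\|+\frac{4m}k\big(\sqrt\zeta\,\epsilon+\sigma\big)\le\frac14\|\bs h\|+C\sigma
\]
for small $\delta$. By \eqref{eq:threshold}, the new error is at most $\|\bs h\|/2+C\sigma$. For small $\sigma_0$ and a small initial error, the condition on $\epsilon$ persists. The error after $J$ steps is at most $2^{-J}+C\sigma$.

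This run has residual at most $C\sqrt m(2^{-J}+\sigma)$, and hence so does the output. Theorem~\ref{thm:info}(ii) completes the proof. \hfill\qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
\subsection{Toolbox}
For a vector-valued polynomial $F=\sum_\alpha F_\alpha\bs\theta^\alpha$, put $\|F\|_*^2=\sum_\alpha\alpha!\,\|F_\alpha\|^2$. If $F$ is the contraction of a tensor $\bs W$ with $\bs\theta^{\otimes d}$, then $\|F\|_*^2\le d!\,\|\bs W\|^2$. The next lemma is the bound of \cite[Theorem 2.2]{SW}. We include a proof of the form that we need.

\begin{lemma}\label{lem:SW}
Let $\bs Y=\bs X+\nu\bs Z$, where $\bs Z$ is standard Gaussian and independent of $(\x,\bs X)$, $\x$ is bounded, and $\bs X$ has all exponential moments. Let $F_d$ be the degree-$d$ Taylor term of $F(\bs\theta)=\E[\x e^{\ip{\bs\theta}{\bs Y}}]/\E[e^{\ip{\bs\theta}{\bs Y}}]$. Every polynomial $\bs f$ of degree at most $D$ satisfies
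\[
\E\|\bs f(\bs Y)-\x\|^2\ge\E\|\x\|^2-\sum_{d=0}^D\nu^{-2d}\|F_d\|_*^2 .
\]
\end{lemma}
\begin{proof}
Consider one coordinate. Comparing Taylor coefficients in $\E[xe^{\ip{\bs\theta}{\bs Y}}]=F(\bs\theta)\E[e^{\ip{\bs\theta}{\bs Y}}]$ gives $\E[xf(\bs Y)]=\sum_\alpha F_\alpha\E[\partial^\alpha f(\bs Y)]$. Jensen's inequality in $\bs X$ and the Hermite expansion in $\bs Z$ give $\E f(\bs Y)^2\ge\sum_\alpha\nu^{2|\alpha|}(\E\,\partial^\alpha f(\bs Y))^2/\alpha!$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $d_1,\dots,d_r\ge1$ have sum $d$. Under the prior of Theorem~\ref{thm:low}, the joint cumulant tensor $\bs K=\kappa(\x,\x^{\otimes d_1},\dots,\x^{\otimes d_r})$ satisfies
\[
\|\bs K\|^2\le(Cd)^{3d}s^{-d}\max_{0\le u\le\min\{d/2,\,d-r\}}(s^2/N)^u .
\]
\end{lemma}
\begin{proof}
An entry of $\bs K$ is a joint cumulant of $r+1$ monomials. Suppose that it is nonzero and that its $d+1$ indices involve $V$ distinct coordinates in $W\le V$ groups. By sign symmetry, each group occurs an even number of times, so $W-1\le d/2$. A cumulant vanishes if its arguments split into two independent families. The monomials can therefore be ordered so that each, after the first, shares a group with an earlier one. This gives $W-1\le d-r$.

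Every product of moments in the moment--cumulant formula has magnitude at most $s^{-(d+1)/2}B^{-V}$. The coefficients have total magnitude at most $(d+1)^{d+1}$. The number of entries with given $V,W$ is at most $s^W\binom{WB}V V^{d+1}\le s^W(eB)^V(d+1)^{d+1}$. Their squares sum to at most $(Cd)^{3d}s^{-d}(s/B)^{W-1}$. Sum over $V,W$ and use $B\ge N/(2s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\emph{Step 1: Side information.} We reveal enough of $\cT$ to split it into independent pieces. Starting from the least power of two that is at least $m$, and halving $t$ each time, construct the greedy covers. Stop as soon as $n(t)\varphi(t)\le\xi$, or at $t=1$. The first condition is met exactly when $\Gamma\le\xi$.

This procedure consults $\cT$ only by asking for its first element after a given index. Cut $\cT$ just before each answer, obtaining nonempty pieces $\cT_1,\dots,\cT_n$. Let $\cR$ record the first element $f_b$, the last element $g_b$ and the size $k_b$ of each piece. Any other set made of pieces with these data gives the same answers, and hence the same $\cR$. By the Markov property, the pieces are independent given $\cR$. The piece $\cT_b$ is the chain started at $f_b$ and conditioned to be at $g_b$ after $k_b-1$ steps.

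Let $\mathcal E$ be the event that $\Gamma\le\xi$ and $P_{f_b}(g_b,k_b-1)\ge(mN)^{-4}$ for all $b$. It is determined by $\cR$. A union bound over the at most $m^3$ triples $(f_b,g_b,k_b)$ gives $\bbP(\mathcal E)\ge\bbP\{\Gamma\le\xi\}-1/N$.

Fix a value of $\cR$ in $\mathcal E$, with final scale $t$. If $\cT$ is empty, the data are independent of $\x$, so assume $n\ge1$. There are at most $C\lambda$ scales and $n(\cdot)$ is nonincreasing. Therefore
\begin{equation}\label{eq:xi}
n\varphi(t)\le\xi':=C\lambda\xi .
\end{equation}
We may assume $\xi'\le1$, as the theorem is otherwise trivial. Each piece lies in a greedy interval of scale $t$. Let $X_b$ count the collisions of two conditionally independent copies of $\cT_b$. Lemma~\ref{lem:chain} gives $\bbP\{X_b\ge2tj\mid\cR\}\le(mN)^82^{-j}$. Hence, for integers $q\ge1$,
\begin{equation}\label{eq:moments}
\E[X_b^q\mid\cR]/q!\le(Ct\lambda)^q .
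\end{equation}

\emph{Step 2: The generating function.} Put $\gamma=(1+\sigma^2)^{-1/2}$ and $\tilde\y=\gamma\y$. Since $\|\x\|=1$, the variables $\x,\cT,\tilde\y$ are independent given $\cR$, and $\tilde\y$ is standard Gaussian. Given all three, the rows of $\A$ are independent. Row $\tau_j$ has law $\mathcal N(\gamma\tilde y_j\x,\bs I-\gamma^2\x\x\tr)$, and the other rows are standard. All these covariances dominate $\nu^2\bs I$, where $\nu^{-2}=1+\sigma^{-2}$. Thus Lemma~\ref{lem:SW} applies to $\bs Y=\A$, conditionally on $(\cR,\y)$. For $\bs\Theta\in\mathbb R^{m\times N}$, its generating function is
\[
F(\bs\Theta)=\frac{\E_{\x}[\x\prod_bG_b(\bs\Theta\x)]}{\E_{\x}[\prod_bG_b(\bs\Theta\x)]},\qquad
G_b(\vu)=\E_{\cT_b}\prod_{j\in\cJ_b}\exp\Big(\gamma\tilde y_ju_{\tau_j}-\frac{\gamma^2u_{\tau_j}^2}2\Big).
\]
Here $\cJ_b$ is the set of positions in $\y$ occupied by piece $b$, which is determined by $\cR$.

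The generating function of the Hermite polynomials $\mathrm{He}_\alpha$ gives $G_b(\vu)=1+\sum_{q\ge1}\ip{\bs\mu_{b,q}}{\vu^{\otimes q}}$, with
\[
\bs\mu_{b,q}=\frac{\gamma^q}{q!}\sum_{\bs j\in\cJ_b^q}\mathrm{He}_{\alpha(\bs j)}(\tilde\y)\ \E_{\cT_b}\big[\bs e_{\tau_{j_1}}\otimes\dots\otimes\bs e_{\tau_{j_q}}\big].
\]
Here $\alpha(\bs j)$ lists the multiplicities in $\bs j$, and the $\bs e_i$ are the standard basis vectors. Expand $\E_{\y}\|\bs\mu_{b,q}\|^2$ using an independent copy $\tau'$ of the piece. A pair $\bs j,\bs j'$ contributes only if $\alpha(\bs j)=\alpha(\bs j')$ and $\tau_{j_l}=\tau'_{j'_l}$ for all $l$. Both sequences are increasing, so $j_l\mapsto j_l'$ is then an increasing bijection of a finite set onto itself. This forces $\bs j=\bs j'$. Since $\E\,\mathrm{He}_\alpha^2=\alpha!\le q!$, \eqref{eq:moments} gives
\[
\E_{\y}\|\bs\mu_{b,q}\|^2\le\E[X_b^q\mid\cR]/q!\le(Ct\lambda)^q .
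\]

Write $\ln G_b(\vu)=\sum_{q\ge1}\ip{\bs c_{b,q}}{\vu^{\otimes q}}$. Each $\bs c_{b,q}$ is a sum of at most $2^q$ tensor products of the $\bs\mu_{b,\cdot}$, of total degree $q$, with coefficients of magnitude at most $1$. By Gaussian hypercontractivity \cite{Ja}, a vector-valued polynomial of degree $q$ has $L^{2d}$ norm at most $(2d)^{q/2}$ times its $L^2$ norm. H\"older's inequality then gives, for $d_1+\dots+d_r=d$ and any $b_1,\dots,b_r$,
\begin{equation}\label{eq:c}
\E_{\y}\prod_{l=1}^r\|\bs c_{b_l,d_l}\|^2\le(Cdt\lambda)^d .
\end{equation}

\emph{Step 3: Summation.} Put $U_{b,q}=\ip{\bs c_{b,q}}{(\bs\Theta\x)^{\otimes q}}$. Then $F_0=\E\x=\bs0$, and the cumulant expansion in $\x$ reads
\[
F_d=\sum_{r=1}^d\ \sum_{d_1+\dots+d_r=d}\frac1{r!}\sum_{\bs b\in[n]^r}\kappa(\x,U_{b_1,d_1},\dots,U_{b_r,d_r}).
\]
Each cumulant is a polynomial in $\bs\Theta$. Up to the order of its axes, its coefficient tensor is $\bs c_{b_1,d_1}\otimes\dots\otimes\bs c_{b_r,d_r}\otimes\bs K$. Each of its monomials involves rows of $\bs\Theta$ from exactly the intervals $[f_b,g_b]$ with $b\in\{b_1,\dots,b_r\}$. Terms for which these sets differ are orthogonal for $\|\cdot\|_*$. At most $r^r\le(r!)^2$ vectors $\bs b$ share one set, and there are fewer than $2^d$ compositions of $d$. By \eqref{eq:c} and Lemma~\ref{lem:prior},
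\[
\E_{\y}\|F_d\|_*^2\le(Cd^5\lambda)^d\max_{r,u}\ n^r\,(t/s)^d\,(s^2/N)^u,
\]
where $u\le d/2$ and $r\le d-u$. By \eqref{eq:xi}, the expression being maximized is at most
\[
(nt/s)^{d-2u}\,(nt^2/N)^u\le(\xi')^{d-u}\le(\xi')^{d/2}.
\]
Let $\beta=CD^5(1+\sigma^{-2})\lambda\sqrt{\xi'}$. If $\beta>1/2$, the theorem is trivial. Otherwise Lemma~\ref{lem:SW} shows that the mean squared error given $\cR$ is at least $1-\sum_{d\ge1}\beta^d\ge1-2\beta$ on $\mathcal E$. Averaging over $\cR$ completes the proof. \hfill\qed

\section{Proof of Theorem~\ref{thm:hub}}\label{app:hub}
\subsection{Proof of Statement (i)}
The depth $h$ satisfies $(1-\eta)^h\ge p_0$, so $h\le C/\eta$. Fix a starting sensor in \eqref{eq:Lambda} and condition on its being heard. This sensor and its ancestors contribute at most $h$. All other later sensors lie in at most $\Delta'=h\Delta$ subtrees attached to its path. Attach these subtrees, in order, to a new root. This shifts the position of each of their sensors by a constant.

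It therefore suffices to bound the following quantity for a network of depth at most $h$ with at most $\Delta'$ children per node. With $Z_{\le i}=|\cT\cap[1,i]|$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\Lambda_0:=\sum_{i,j}\bbP\{\tau_j=i\}^2=\frac1\pi\int_0^\pi\sum_i\Big|\E\big[\bs1\{i\in\cT\}e^{\mathrm i\theta Z_{\le i}}\big]\Big|^2d\theta .
\end{equation}
The range $\theta\le\pi/m$ contributes at most $1$. The rest is covered by at most $C\lambda$ bands $[\pi/(2w),\pi/w]$, where $w\le m$ is a power of two. Fix one band.

\emph{Step 1: Decomposition of the tree.} Call a node \emph{heavy} if it is the root or its subtree has size greater than $w$. A \emph{twig} is a subtree rooted at a non-heavy child of a heavy node. A twig $b$ of size $m_b$ has \emph{weight} $m_b^2/w^2$. A \emph{bottom} node is a non-root heavy node with no heavy child. It is a \emph{pivot} if its twigs have total weight at most $1/\eta$.

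Condition on the states of the links from all non-root heavy nodes, other than pivots, to their parents. By Jensen's inequality, it suffices to bound the conditional version of \eqref{eq:parseval} on average. Call a node or twig \emph{live} if no revealed link between it and the root has failed. Only live sensors contribute.

Explore the tree of live heavy nodes depth first, revealing links when they are first needed. Whenever we enter a non-root node, the path through successive first heavy children to a bottom node is unexplored. It is live with probability at least $p_0$. So each successive leaf of the live heavy tree is a bottom node with conditional probability at least $p_0$. Outside an event of probability $1/m$, every $C\lambda$ consecutive leaves include a bottom node. The exceptional event contributes at most $1$ for this band, and we now exclude it.

Say that a subtree \emph{precedes} a sensor $i$ if all its sensors are smaller than $i$. For a live sensor $i$, let $V_i$ and $S_i$ be the total weight and total size of the live twigs preceding $i$. Let $B_i$ and $Q_i$ be the numbers of live bottom nodes and live pivots whose subtrees precede $i$. Then
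\[
B_i\le Q_i+\eta V_i,\qquad B_i\le S_i .
\]
At most $Ch\lambda(1+B_i)$ live heavy nodes have a subtree that contains or precedes $i$. This has two consequences. First, the rank $r_i$ of $i$ among the live sensors satisfies
\begin{equation}\label{eq:rank}
r_i\le Ch\lambda\,(w+S_i).
\end{equation}
Second, at most $C\Delta'h\lambda(1+Q_i)(1+\eta V_i)$ live twigs precede $i$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:size}
w+S_i\le Cw\sqrt{\Delta'h\lambda(1+Q_i)/\eta}\ (1+\eta V_i).
\end{equation}

\emph{Step 2: Characteristic functions.} The number $Z$ of measurements that a twig $b$ delivers to its parent lies in $[0,w]$. It vanishes with probability at least $\eta$ and has mean at least $p_0m_b$. So $\operatorname{Var}Z\ge\eta p_0^2m_b^2$. With an independent copy $Z'$, its characteristic function satisfies, on the band,
\[
1-|\phi_b(\theta)|^2=\E[1-\cos\theta(Z-Z')]\ge\operatorname{Var}Z/w^2\ge\eta p_0^2m_b^2/w^2 .
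\]
For a pivot $v$, let $Z_v$ be the length of the list that it transmits, with characteristic function $\phi_v$. The length that it delivers has characteristic function $\psi_v=1-p_v+p_v\phi_v$, and
\[
1-|\psi_v|^2=p_v^2\,(1-|\phi_v|^2)+2p_v(1-p_v)\,\E[1-\cos\theta Z_v].
\]
If the twigs of $v$ have total weight $V\le1/\eta$, then $1-|\phi_v|^2\ge1-e^{-p_0^2\eta V}\ge c\eta V$. Also, $Z_v\ge p_0w/2$ with probability at least $p_0/2$. This is because $Z_v$ is at most the size of the subtree, which exceeds $w$, and its mean is at least $p_0$ times that size.

Given $i\in\cT$, the count $Z_{\le i}$ is a sum of independent terms. These include one term for each live pivot preceding $i$, and one for each live twig preceding $i$ outside those pivots. The summand of $i$ in \eqref{eq:parseval} is therefore at most
\[
\exp\Big(-c\eta V_i-c\eta\sum_{v}\E[1-\cos\theta Z_v]\Big)\le e^{-c\eta V_i}\ \E\exp\big(-c\eta Q_i(1-\cos\theta Z_*)\big).
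\]
Here $v$ ranges over those pivots, and $Z_*$ is $Z_v$ for a uniformly chosen $v$, conditioned on $Z_v\ge p_0w/2$. The inequality is Jensen's, with a smaller $c$. If $Q_i=0$, the last factor is $1$.

For $z\ge p_0w/2$ and $\beta\ge0$, splitting the range into half-periods gives
\[
\int_0^{\pi/w}e^{-\beta(1-\cos\theta z)}\,d\theta\le\frac{\lceil z/w\rceil}z\cdot\frac C{\sqrt{1+\beta}}\le\frac C{w\sqrt{1+\beta}} .
\]
By \eqref{eq:size} and \eqref{eq:rank}, the contribution of $i$ to the band is at most
\[
\frac C{w\,(1+\eta V_i)\sqrt{\eta(1+Q_i)}}\le\frac{C\sqrt{\Delta'h\lambda}}{\eta\,(w+S_i)}\le\frac{Ch^2\lambda^{3/2}\sqrt\Delta}{\eta\,r_i}.
\]
The ranks are distinct, so $\sum_i1/r_i\le C\lambda$. Summing over the bands and using $h\le C/\eta$ gives $\Lambda([m])\le C\eta^{-3}\lambda^4\sqrt\Delta$.

Finally, let $t$ be the least power of two that is at least $\Lambda([m])$, and put $\xi=t/\sqrt{\Delta_*}$. If $\xi>1$, then \eqref{eq:hub} is trivial. Otherwise $n(t)\le1$ gives $\Gamma\le\varphi(t)\le\xi$ for every $\cT$. Theorem~\ref{thm:low} yields \eqref{eq:hub}, since $1/N\le(\Delta/\Delta_*)^{1/4}$.

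\subsection{Proof of Statement (ii)}
The subtree sizes fall into at most $C\lambda$ dyadic classes. By the ordering, $v$ has $r\ge C'\lambda^{14}\Delta_*$ consecutive children with sizes in some range $[K,2K)$, where $C'$ is as large as we wish.

Consider $u$ consecutive subtrees among these. Let $i$ be their first sensor and let $i'$ be any of their at least $uK$ sensors. Given $i,i'\in\cT$, the count $|\cT\cap(i,i']|$ is a sum of at most $u$ independent variables in $[0,2K]$. Its variance is at most $uK^2$. By Chebyshev's inequality, it lies in a fixed set of at most $5K\sqrt u$ integers with probability at least $3/4$. Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality give $\sum_dP_i(i',d)^2\ge c/(K\sqrt u)$. These $u$ subtrees thus have collision number at least $c\sqrt u$. An interval with $\Lambda\le t$ can therefore meet at most $Ct^2$ of the $r$ subtrees.

Given that $v$ is connected to the root, the $r$ subtrees meet $\cT$ independently, each with probability at least $p_0$. At least $p_0r/2$ of them do so, except with probability $e^{-p_0r/8}\le(mN)^{-2}$. In that case $n(t)\ge\max\{1,cr/t^2\}$ for all $t$, and
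\[
\Gamma\ge\max\big\{\sqrt{cr}/s,\ cr/N\big\}\ge C_0\lambda^7 .
\]
This completes the proof. \hfill\qed

\end{document}
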